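\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cmax}{\mathcal{C}_{\rm max}}
\newcommand{\Csum}{C_{\rm sum}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\Blue}{\mathrm{Blue}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}
\title{On the Unbounded Capacity Advantage of a Single Bit under Maximal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the maximal-error capacity of a memoryless network with deterministic encoders can grow when one bit of communication, in total, is added to it. We show that the growth factor is unbounded. For every large $m$ there is a deterministic multiple access channel with $m$ transmitters, and with finite alphabets that depend on $m$, whose sum-capacity is multiplied by $\Omega(m^{1/3}/\log^{4/3}m)$ when a cooperation facilitator sends a single bit. No such factor can exceed $m$. With two transmitters and large alphabets we obtain factors approaching $3/2$.
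\end{abstract}

\section{Introduction}
How much capacity can a network lose when one of its links is deleted? This is the {\em edge removal problem} of Ho, Effros, and Jalali \cite{HEJ,JEH}. Under the maximal-error criterion, the loss need not vanish with the capacity of the link. Noorzad, Effros, and Langberg \cite{NEL} show this for a multiple access channel (MAC) assisted by a {\em cooperation facilitator} (CF), a node that hears from all transmitters. Their example is Dueck's contraction channel \cite{Dueck}, whose maximal- and average-error capacity regions differ.

Langberg and Effros \cite{LE} consider links that carry one bit during the entire transmission. They prove that finitely many such links leaving a CF make the rate pair $(1.24,1)$ achievable on Dueck's channel, whereas $(1.19,0.97)$ is not achievable without them. If the links are added one at a time, one of them must therefore enlarge the capacity region. The argument does not say which link this is, and the network to which it is added may already contain other 1-bit links. Noorzad, Langberg, and Effros \cite[Theorem V.3]{NLE} later showed that 6-bit links from the CF to the transmitters raise the maximal-error sum-capacity of the same channel. They also showed that a sublinear number of CF bits never raises the average-error sum-capacity of a discrete two-user MAC. Kosut and Kliewer \cite{KK} relate average-error edge removal to strong converses. The ``unbounded benefit'' of \cite{NELk} is a different phenomenon: it compares the gain with the rate of a link of positive capacity.

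These results establish that one bit can have some value. In this work we show that it can account for nearly all of the capacity. For every large $k$ we construct a deterministic MAC with $O(k^3\log^4k)$ transmitters in which one bit from the CF multiplies the maximal-error sum-capacity by at least $k/60$ (Theorem~\ref{the:main}). The original network is memoryless and has no 1-bit links. The bit may go either to the receiver or to one transmitter, and the code that uses it makes no errors. With $m$ transmitters the factor is at most $m$, so the largest possible factor is polynomial in $m$ (Corollary~\ref{cor:main}). In the two-transmitter setting of \cite{LE,NLE}, we give channels in which exactly one bit yields a factor approaching $3/2$ (Theorem~\ref{the:two}). All of our results concern maximal error and deterministic encoders, and our examples have large alphabets.

As in \cite{LE}, the CF in our main construction tells the receiver which entry of a short list was sent. Here the list has only two entries. For noisy point-to-point channels it is classical that zero-error decoding into lists of size two can be much easier than unique decoding \cite{Elias}. The standard example, familiar as Orlitsky's league problem \cite{Orlitsky}, outputs an unordered pair that contains the input. Our channel also outputs such a pair, but it has no noise: the pair is determined by the inputs, which the code designer controls. The main task is to show that independent transmitters with a large total rate cannot avoid confusing one another. List codes for deterministic MACs were studied earlier by Ahlswede and Cai \cite{AC}.

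\section{Model}
We use the model of \cite{LE}, specialized to a MAC with a CF. For a positive integer $n$, let $[n]=\{1,\dots,n\}$. Logarithms are to base 2 unless stated otherwise. Distance means Hamming distance, and {\em neighbors} are vectors at distance one.

\subsection{Networks}
A MAC with $m$ transmitters has finite input alphabets $\cX_1,\dots,\cX_m$, a finite output alphabet $\cY$, and a transition law that acts independently at each time step. It is {\em deterministic} if its output is a function $W$ of its inputs.

Given a MAC, we form a memoryless network $\cN_0$ by adding a CF and a noiseless link of finite capacity from each transmitter to the CF. Neither the CF nor the receiver has an outgoing link in $\cN_0$. A {\em 1-bit channel} delivers one binary symbol without error at one time step, which is fixed by the code and does not depend on the messages. It is idle at all other times. We write $\cN^*$ for $\cN_0$ together with a single 1-bit channel leaving the CF.

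\subsection{Codes}
In a code of blocklength $n$ and rates $(R_1,\dots,R_m)$, transmitter $j$ holds one of $\lfloor 2^{nR_j}\rfloor$ messages. The symbols that a node sends at time $t$ are deterministic functions of its message, if it has one, and of what it received before time $t$. After $n$ steps the receiver estimates all messages. The {\em maximal error probability} is the maximum, over all message tuples, of the probability that this estimate is wrong given that the tuple was sent \cite{Dueck,NEL}.

\subsection{Capacities}
\begin{definition}
The region $\Cmax(\cN)$ is the closure of the set of rate vectors that, for every $\varepsilon>0$, admit codes with maximal error probability at most $\varepsilon$ at all sufficiently large blocklengths. The {\em sum-capacity} $\Csum(\cN)$ is the maximum of $R_1+\dots+R_m$ over $\Cmax(\cN)$.
\end{definition}

\subsection{Remarks}
\label{sec:remarks}
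The CF is of no use in $\cN_0$, so a code for $\cN_0$ amounts to one codebook for each transmitter. If the MAC is deterministic, the error probability of each message tuple is 0 or 1. A code with maximal error probability below 1 is then {\em uniquely decodable}: different message tuples produce different output sequences. Our upper bounds for $\cN_0$ use only this property and hold at every blocklength.

\section{Main result}
We wish to make the ratio $\Csum(\cN^*)/\Csum(\cN_0)$ large. Fix an integer $k\ge 2^{16}$ and set
\begin{gather*}
r=\lceil 3\log k\rceil,\qquad \ell=20r^2,\qquad N=k\ell,\\
M=kN,\qquad m=NM,\qquad q=2^m.
\end{gather*}
Then $m=k^3\ell^2=\Theta(k^3\log^4k)$. Also $\ell\le k$, so $M\le k^3\le 2^r$.

The MAC has $m$ transmitters, each with alphabet $\F$. They are divided into $N$ {\em groups} of $M$ transmitters each. Transmitters in the same group still have separate messages and encoders. We write a channel input as $a=(a_1,\dots,a_N)$ with $a_v\in\F^M$. A {\em box} is a product of $M$ nonempty subsets of the alphabet. The channel is built from three ingredients.

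{\em Syndromes.} Fix distinct nonzero $\alpha_1,\dots,\alpha_M\in\F$. For $z\in\F^M$ let
\[
p(z)=\Big(\sum_{j=1}^M\alpha_j^{\,i}z_j\Big)_{i=0}^{k-1}\in\F^k,
\]
and let $s(z)$ consist of the first four entries of $p(z)$. Since Vandermonde matrices are invertible, we have the following.
\begin{itemize}
\item[(P1)] Distinct vectors with the same value of $s$ are at distance at least 5. Any $k$ entries of $z$ are determined by $p(z)$ and the other $M-k$ entries.
\end{itemize}

{\em Guesses.} Fix functions $g_1,\dots,g_N:\F^M\to\F^k$ with the following property.
\begin{itemize}
\item[(P2)] For every $F\subseteq[N]$, the map $z\mapsto(g_w(z))_{w\in F}$ takes all $q^{k|F|}$ values on every box of size at least $q^{k|F|+2}$.
\end{itemize}

{\em Labels.} For each pair of groups $u>v$ fix a label $\chi(u,v)\in\{\text{red},\text{blue}\}\times[r]$, so that the following holds.
\begin{itemize}
\item[(P3)] Every set $U$ of $\ell$ groups contains a group $v$ such that all $2r$ labels occur among the $\chi(u,v)$ with $u\in U$, $u>v$.
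\end{itemize}
We call $u$ {\em red for $v$} or {\em blue for $v$} according to the first part of $\chi(u,v)$. Claim~\ref{claim:exist} shows that (P2) and (P3) can be met.

Consider an input $a$ and groups $u>v$. Group $u$ {\em marks} a vector $z\in\F^M$ {\em for $v$} if the first four entries of $g_v(a_u)$ equal $s(z)$. The mark is red or blue as $u$ is red or blue for $v$. Group $u$ {\em dismisses} $v$ if $g_v(a_u)=p(a_v)$. Note that it then also marks $a_v$ for $v$. The {\em target} of $a$ is the smallest group that is not dismissed. It exists because group $N$ is never dismissed.

Let $v$ be the target of $a$, and consider the marks for $v$. If $a_v$ has a red mark, the {\em candidates} are the neighbors of $a_v$ that have a blue mark. Otherwise, the candidates are the neighbors of $a_v$ that have a red mark. If there is exactly one candidate, let $\pi(a)$ be $a$ with $a_v$ replaced by that candidate. In all other cases let $\pi(a)=a$. The channel output is the unordered set
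\[
W(a)=\{a,\pi(a)\}.
\]
Each output contains its input, and so has at most two preimages.

Let $\cN_0$ be the network formed from this MAC, with links of capacity $\log q$ to the CF. Let $\cN^*$ have in addition one 1-bit channel, either from the CF to the receiver or from the CF to transmitter~1.

\begin{theorem}
\label{the:main}
For every $k\ge2^{16}$, and for either placement of the 1-bit channel,
\[
\big(\tfrac14\log q,\dots,\tfrac14\log q\big)\in\Cmax(\cN^*),
\]
while
\[
\Csum(\cN_0)\le\frac{15}{k}\,m\log q .
\]
In particular, $\Csum(\cN^*)\ge\frac{k}{60}\,\Csum(\cN_0)$.
\end{theorem}

Let $\Gamma(m)$ be the supremum of $\Csum(\cN^*)/\Csum(\cN_0)$ over all networks of Section~II with $m$ transmitters and $\Csum(\cN_0)>0$.

\begin{cor}
\label{cor:main}
There is a constant $c>0$ such that, for all sufficiently large $m$,
\[
\frac{c\,m^{1/3}}{\log^{4/3}m}\le\Gamma(m)\le m .
\]
\end{cor}

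\begin{IEEEproof}
For the lower bound, take the largest $k$ whose construction uses at most $m$ transmitters, and give the remaining transmitters alphabets of size one. Then $k=\Omega(m^{1/3}/\log^{4/3}m)$. Here $\Csum(\cN_0)>0$, since one transmitter alone can produce at least $q/2$ outputs.

The upper bound is the standard comparison with a single user. Let $C_j$ be the largest capacity of a point-to-point channel obtained by fixing the letters of all transmitters other than $j$. Then $C_j\le\Csum(\cN_0)$. In a code for $\cN^*$, the bit is a function of the messages. Fix all messages but the $j$th, and keep at least half of the values of the $j$th message so that the bit is constant. The other transmitters now send fixed sequences, and Fano's inequality gives $R_j\le C_j$ for every achievable rate vector. Summing over $j$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:main}}
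We begin with the existence of the channel. Property (P2) is a disperser property for independent sources and (P3) is a Ramsey property. Both follow from the usual probabilistic arguments, as in \cite{CG,Erdos}.

\begin{claim}
\label{claim:exist}
There are functions satisfying (P2) and labels satisfying (P3).
\end{claim}

\begin{IEEEproof}
Choose all values $g_w(z)$ independently and uniformly. A box of size at least $q^{k|F|+2}$ misses a given value of $(g_w)_{w\in F}$ with probability at most $e^{-q^2}$. There are at most $2^{qM}$ boxes, and $(q^k+1)^N$ choices of $F$ and the value. As $q=2^m$, we have $2^{qM}(q^k+1)^Ne^{-q^2}<1$.

Choose the labels independently and uniformly as well. If (P3) fails, there are a set $U$ of $\ell$ groups and a missing label for each $v\in U$. This forbids one label on each of $\binom{\ell}{2}$ pairs, so the probability of failure is at most
\[
(2rN)^\ell\Big(1-\frac1{2r}\Big)^{\binom{\ell}{2}}\le\Big(2rN\,e^{-(\ell-1)/(4r)}\Big)^\ell .
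\]
Since $k\le2^r$, we have $\ln(2rN)\le\ln(40r^32^r)\le 3.7r+0.7$. This is smaller than $(\ell-1)/(4r)\ge5r-1/4$.
\end{IEEEproof}

\subsubsection{Communication with the bit}
A ball of radius $2n/3$ in $\F^n$ has at most $2^nq^{2n/3}$ points. The greedy (Gilbert) construction therefore gives a code with minimum distance greater than $2n/3$ and at least $2^{-n}q^{n/3}\ge q^{n/4}$ codewords. Every transmitter uses this code. In steps $1$ to $n$ it sends its codeword both over the MAC and to the CF.

Suppose three different message tuples give the same output sequence. At every time two of the three channel inputs coincide, because each output has at most two preimages. So two of the tuples give the same input at $n/3$ or more times, which contradicts the minimum distance. Hence the receiver is left with at most two tuples.

The CF can compute this list. At time $n+1$ it sends the position of the true tuple in lexicographic order. If the bit goes to the receiver, we are done. If it goes to transmitter~1, that transmitter forwards it at time $n+2$. In this step all others send $0$, and transmitter~1 uses two letters that give different outputs, which exist because $q>2$. Decoding is error free. Letting $n\to\infty$ proves the first assertion.

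\subsubsection{Codes without the bit}
Fix a uniquely decodable code of blocklength $n$ for $\cN_0$. {\em From here to the end of Section~\ref{sec:together}, logarithms and entropies are to base $q$.} Let $A_v$ be the product of the $M$ codebooks of group $v$. We call its elements {\em words}. For a word $\bx$, we write $\bx(t)\in\F^M$ for its value at time $t$, $\bx^j$ for the codeword of the $j$th transmitter of the group, and $\bx^{-j}$ for the other $M-1$ codewords. Our goal is
\begin{equation}
\label{eq:goal}
\sum_{v=1}^N\log|A_v|\le\frac{15mn}{k}.
\end{equation}

The plan is as follows. At times when the groups after $v$ carry enough entropy, we can choose their messages so as to prescribe almost all of the guesses that we need. We use this to dismiss the groups before $v$, to put red marks on one word of group $v$, and to put blue marks on another. If the two words differ in a single transmitter $j$, they become confusable. The difficulty is that the chosen messages also create marks that we do not control. We therefore choose them without reference to $j$. A stray mark near the word then obstructs at most two of the $M$ values of $j$. Moreover, red and blue messages are chosen separately, so each obstruction depends on only one of the two words. This allows us to pass from confusion at most times to confusion at all times.

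We first assign the entropy of each group to time steps. For $v=N,N-1,\dots,1$ we define a set $I_v\subseteq[n]$ and numbers $h_v(t),\rho_v(t)\in[0,1]$. Let $I_v$ be the set of times $t$ such that
\begin{equation}
\label{eq:cover}
\sum_{u>v:\ \chi(u,v)=\lambda}\rho_u(t)\ge1\quad\text{for every label }\lambda .
\end{equation}
Choose an order $\prec_v$ on $[n]$ in which the times outside $I_v$ come first. With $X_v$ uniform on $A_v$, set
\begin{align*}
h_v(t)&=\frac1M\,H\big(X_v(t)\mid X_v(t'),\ t'\prec_v t\big),\\
\rho_v(t)&=\max\{h_v(t)-1/k,\,0\}.
\end{align*}
By the chain rule,
\begin{align}
\log|A_v|&=M\sum_{t\in[n]}h_v(t),\label{eq:total}\\
H\big(X_v\mid X_v(t),\ t\notin I_v\big)&=M\sum_{t\in I_v}h_v(t).\label{eq:fiber}
\end{align}
Property (P3) bounds the entropy assigned to times outside the sets $I_v$.

\begin{claim}
\label{claim:uncovered}
For every $t$, we have $\sum_{v:\,t\notin I_v}h_v(t)\le5N/k$.
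\end{claim}

\begin{IEEEproof}
Let $V=\{v:t\notin I_v\}$. For $v\in V$, let $\lambda_v$ be a label for which \eqref{eq:cover} fails. Select each $v\in V$ independently with probability $\rho_v(t)/2$. Keep a selected $v$ if no selected $u>v$ has $\chi(u,v)=\lambda_v$. By the union bound, $v$ is kept with probability at least $\rho_v(t)/4$. By (P3), fewer than $\ell$ groups are kept in every outcome. Thus $\sum_{v\in V}\rho_v(t)\le4\ell=4N/k$. The claim follows from $h_v(t)\le\rho_v(t)+1/k$.
\end{IEEEproof}

\subsubsection{Prescribing the guesses}
The next claim converts entropy into freedom to choose letters. It rests on a familiar inequality between entropy and the logarithm of a rank (compare \cite{Arikan}). It holds for any $M$ and $q$ and in any base.

\begin{claim}
\label{claim:box}
Let $X^1,\dots,X^M$ be independent random sequences of length $n$ over an alphabet of size $q$. Let $X(t)=(X^j(t))_{j\in[M]}$, and let $d_1,\dots,d_n\ge0$. There is a rule that offers at each time $t$ a box $Q_t$, depending only on the earlier choices $z(1),\dots,z(t-1)$, with the following property. However the $z(t)\in Q_t$ are chosen, the sequence $z$ lies in the support of $X$, and
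\begin{multline*}
\sum_t d_t\big(\log|Q_t|+M\log(1+\ln q)\big)\\
\ge\sum_t d_t\,H\big(X(t)\mid X(t'),\ t'<t\big).
\end{multline*}
\end{claim}

\begin{IEEEproof}
Put $\beta=\log(1+\ln q)$. Let $\omega$ be a prefix of $X^j$ of length $t-1$ that has positive probability. Define
\[
\Phi_j(\omega)=\sum_{i\ge t}d_i\,H\big(X^j(i)\mid X^j(i'),\ i'<i\big),
\]
where the entropies are computed under the law of $X^j$ given the prefix $\omega$. If $L$ is the next letter under this law, then
\[
\Phi_j(\omega)=d_tH(L)+\E\,\Phi_j(\omega L).
\]
Rank the possible values $b$ of $L$ as $1,2,\dots$ in order of nonincreasing $\Phi_j(\omega b)$. Since $\sum_{i\le q}1/i\le1+\ln q$, Gibbs' inequality gives $H(L)\le\E\log\rk(L)+\beta$. So some value $b$ satisfies
\[
\Phi_j(\omega)\le d_t(\log\rk(b)+\beta)+\Phi_j(\omega b).
\]
Let the $j$th side $Q_t^j$ of the box consist of the values of rank at most $\rk(b)$. For every $b'\in Q_t^j$,
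\[
\Phi_j(\omega)-\Phi_j(\omega b')\le d_t(\log|Q_t^j|+\beta).
\]
Sum over $t$ and $j$. The left side telescopes to $\sum_j\Phi_j(\emptyset)$, which by independence is the right side of the claimed inequality.
\end{IEEEproof}

For our parameters $1+\ln q\le1+m\le N^3\le2^N$, and hence
\begin{equation}
\label{eq:small}
M\log(1+\ln q)\le1 .
\end{equation}

A {\em set of requests} is a set $D\subseteq[n]\times[N]$ together with a value $\gamma(t,w)\in\F^k$ for each $(t,w)\in D$. A word $\bx$ {\em serves} the request $(t,w)$ if $g_w(\bx(t))=\gamma(t,w)$.

\begin{claim}
\label{claim:one}
For every group $u$ and every set of requests $D$, some word of $A_u$ serves at least $\sum_{(t,w)\in D}\rho_u(t)$ requests.
\end{claim}

\begin{IEEEproof}
Discard the requests at times with $\rho_u(t)=0$, and let $d_t\le N$ be the number of remaining requests at time $t$. Apply Claim~\ref{claim:box} to $X_u$, with the times in the order $\prec_u$. Let $e_t=\log|Q_t|\le M$.

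If $e_t>k+2$, then by (P2) we can choose $z(t)\in Q_t$ so as to serve $\min\{d_t,\lfloor(e_t-2)/k\rfloor\}$ requests at time $t$. Since $M=kN$, both terms of this minimum are at least $d_t(e_t-k-2)/M$. If $e_t\le k+2$, the same lower bound holds for any choice of $z(t)$. By Claim~\ref{claim:box} and \eqref{eq:small}, the number of requests served is at least
\[
\sum_td_t\,\frac{(e_t+1)-(k+3)}{M}\ge\sum_td_t\Big(h_u(t)-\frac{k+3}{M}\Big).
\]
As $(k+3)/M\le1/k$, this is at least $\sum_td_t\rho_u(t)$.
\end{IEEEproof}

\begin{claim}
\label{claim:team}
Fix a group $v$, a color, and a set of requests $D\subseteq I_v\times[N]$. One can choose a word for each group that has this color for $v$ so that at most $n/k$ requests are served by none of the chosen words.
\end{claim}

\begin{IEEEproof}
We use $r$ rounds, one for each label $\lambda$ of the given color. In the round for $\lambda$, go through the groups $u>v$ with $\chi(u,v)=\lambda$. For each of them, apply Claim~\ref{claim:one} to the requests not yet served.

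Let $D'$ be the set of requests still unserved at the end of the round. Each group $u$ of the round faced a superset of $D'$, so it served at least $\sum_{(t,w)\in D'}\rho_u(t)$ new requests. By \eqref{eq:cover}, the round served at least $|D'|$ new requests. Each round therefore at least halves the number of unserved requests. At the end at most $nN2^{-r}\le nN/M=n/k$ remain.
\end{IEEEproof}

\subsubsection{Confusing two words}
Fix a group $v$. By \eqref{eq:fiber}, we can fix values at the times outside $I_v$ so that the set $B$ of words of $A_v$ taking these values satisfies
\begin{equation}
\label{eq:B}
\log|B|\ge M\sum_{t\in I_v}h_v(t).
\end{equation}
The set $B$ is again a product of $M$ sets of codewords. Fix also an arbitrary word $\bx_w\in A_w$ for each $w<v$.

For a sequence $\sigma\in(\F^4)^n$, consider the requests on $I_v\times[v]$ with values
\[
\gamma(t,w)=\begin{cases}p(\bx_w(t))&\text{if }w<v,\\ (\sigma(t),0,\dots,0)&\text{if }w=v.\end{cases}
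\]
Apply Claim~\ref{claim:team} to these requests once for each color. This gives words $\Red(\sigma)$ for the groups that are red for $v$, and words $\Blue(\sigma)$ for those that are blue for $v$. It also gives a set $T(\sigma)$ of at most $2n/k$ times such that, at each time in $I_v\setminus T(\sigma)$, every request is served both by a red group and by a blue group. We fix these choices for every $\sigma$.

For $\bx\in B$, let $\sigma_{\bx}=(s(\bx(t)))_{t\in[n]}$, and consider the input sequence
\[
\ba_{\bx}=\big((\bx_w)_{w<v},\ \bx,\ \Red(\sigma_{\bx}),\ \Blue(\sigma_{\bx})\big).
\]
We associate with $\bx$ the following sets of times.
\begin{itemize}
\item $P(\bx)$ is the set of times at which $v$ is dismissed in $\ba_{\bx}$.
\item For $j\in[M]$, the set $S_j(\bx)$ consists of $T(\sigma_{\bx})$ and all times $t$ with the following property: in $\ba_{\bx}(t)$, some vector that is within distance 2 of $\bx(t)$ and differs from it in entry $j$ is marked for $v$.
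\end{itemize}
By (P1), each group marks for $v$ at most one vector within distance 2 of $\bx(t)$. That vector differs from $\bx(t)$ in at most two entries. Therefore
\begin{equation}
\label{eq:spoil}
\sum_{j=1}^M|S_j(\bx)|\le\frac{2Mn}{k}+2Nn=\frac{4Mn}{k}.
\end{equation}

\begin{claim}
\label{claim:confuse}
For each $j\in[M]$, a word $\bx\in B$ is determined by $\bx^{-j}$, the sets $S_j(\bx)$ and $P(\bx)$, and the letters of $\bx^j$ at the times in $S_j(\bx)\cup P(\bx)$.
\end{claim}

\begin{IEEEproof}
Suppose that distinct words $\bx,\bx'\in B$ share these data. The input sequences
\begin{align*}
\ba&=\big((\bx_w)_{w<v},\ \bx,\ \Red(\sigma_{\bx}),\ \Blue(\sigma_{\bx'})\big),\\
\ba'&=\big((\bx_w)_{w<v},\ \bx',\ \Red(\sigma_{\bx}),\ \Blue(\sigma_{\bx'})\big)
\end{align*}
come from different message tuples. We show that $W(\ba(t))=W(\ba'(t))$ for all $t$, contrary to unique decodability.

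Let $z=\bx(t)$ and $z'=\bx'(t)$. We may assume $z\ne z'$. Then $z$ and $z'$ differ exactly in entry $j$. Moreover $t\in I_v$, and $t$ belongs to none of $S_j(\bx)$, $S_j(\bx')$, $P(\bx)$, $P(\bx')$. The marks for $v$ are the same in $\ba(t)$ and $\ba'(t)$: the red ones are those of $\ba_{\bx}(t)$, and the blue ones are those of $\ba_{\bx'}(t)$. The definition of $S_j$ gives three facts.
\begin{itemize}
\item[(i)] Every $w<v$ is dismissed in both $\ba(t)$ and $\ba'(t)$, the vector $z$ has a red mark, and $z'$ has a blue mark. This holds because $t\notin T(\sigma_{\bx})\cup T(\sigma_{\bx'})$.
\item[(ii)] A vector with a red mark within distance 2 of $z$ has $j$th entry $z_j$. In particular, $z'$ has no red mark.
\item[(iii)] A vector with a blue mark within distance 2 of $z'$ has $j$th entry $z'_j$. In particular, $z$ has no blue mark.
\end{itemize}

In $\ba(t)$, no red group dismisses $v$, because $t\notin P(\bx)$. No blue group does, because $z$ has no blue mark. In $\ba'(t)$, no blue group dismisses $v$, because $t\notin P(\bx')$. No red group does, because $z'$ has no red mark. With (i), this shows that $v$ is the target of both inputs.

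Since $z$ has a red mark, the candidates in $\ba(t)$ are the neighbors of $z$ with a blue mark, and $z'$ is one of them. Any candidate is within distance 2 of $z'$, so by (iii) its $j$th entry is $z'_j\ne z_j$. Being a neighbor of $z$, it equals $z'$. Thus $\pi(\ba(t))=\ba'(t)$.

Since $z'$ has no red mark, the candidates in $\ba'(t)$ are the neighbors of $z'$ with a red mark. By (i) and (ii), the same reasoning shows that $z$ is the only one. Thus $\pi(\ba'(t))=\ba(t)$, and both outputs equal $\{\ba(t),\ba'(t)\}$.
\end{IEEEproof}

It remains to account for the times in $P(\bx)$. The later groups depend on $\bx$ through only four symbols per time step, whereas a dismissal requires $k$ correct symbols. The next proof uses this to show that these times carry little entropy.

\begin{claim}
\label{claim:covered}
For every $v$, we have $\sum_{t\in I_v}h_v(t)\le10n/k$.
\end{claim}

\begin{IEEEproof}
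Let $X$ be uniform on $B$, so that $X^1,\dots,X^M$ are independent. Write $S_j=S_j(X)$ and $P=P(X)$, and let $X^j_P$ be the restriction of $X^j$ to $P$. The pair $(S_j,P)$ takes at most $4^n=q^{2n/m}$ values. Given $S_j$, the letters of $X^j$ on $S_j$ have entropy at most $\E|S_j|$. By independence and Claim~\ref{claim:confuse},
\begin{align}
H(X^j)&=H(X^j\mid X^{-j})\nonumber\\
&\le\frac{2n}{m}+\E|S_j|+H(X^j_P\mid X^{-j},P).\label{eq:user}
\end{align}

Let $J\subseteq[M]$ have size $k$. Write $X^J$ and $X^{-J}$ for the codewords with indices inside and outside $J$. The chain rule gives
\[
\sum_{j\in J}H(X^j_P\mid X^{-j},P)\le H(X^J_P\mid X^{-J},P).
\]
To bound the right side, reveal $\sigma_X$ and, for each $t\in P$, the smallest group that dismisses $v$ in $\ba_X(t)$. Given $P$, these data take at most $q^{4n}N^n\le q^{5n}$ values. The sequence $\sigma_X$ determines the words of all groups after $v$ in $\ba_X$. So the revealed data determine $p(X(t))$ for every $t\in P$. By (P1), these syndromes and $X^{-J}$ determine $X^J_P$. Hence $H(X^J_P\mid X^{-J},P)\le5n$.

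Partition $[M]$ into $M/k$ such sets $J$, sum \eqref{eq:user} over $j$, and use \eqref{eq:spoil}. Since $m\ge2k$,
\[
\log|B|\le\frac{2Mn}{m}+\frac{4Mn}{k}+\frac{5Mn}{k}\le\frac{10Mn}{k}.
\]
The claim now follows from \eqref{eq:B}.
\end{IEEEproof}

\subsection{Putting it all together}
\label{sec:together}
By \eqref{eq:total} and Claims~\ref{claim:uncovered} and~\ref{claim:covered},
\begin{align*}
\sum_v\log|A_v|&=M\sum_v\sum_{t\in I_v}h_v(t)+M\sum_t\sum_{v:\,t\notin I_v}h_v(t)\\
&\le\frac{10MNn}{k}+\frac{5MNn}{k}=\frac{15mn}{k}.
\end{align*}
This is \eqref{eq:goal}. Converting to bits and recalling Section~\ref{sec:remarks}, we obtain the second assertion of Theorem~\ref{the:main}. The proof is complete.

\subsection{Two transmitters}
The construction above needs many transmitters. A smaller factor can be obtained with two, using a large-alphabet analogue of Dueck's channel. The code below uses the toggling idea of \cite{LE}, in which the bit selects the less damaged of two versions of a codeword. The large alphabet makes the additional bits to the receiver in \cite{LE} unnecessary. Logarithms are again to base 2.

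\begin{theorem}
\label{the:two}
For every integer $\mu\ge4$ there is a deterministic MAC with two transmitters, with input alphabets of sizes $2^{\mu+1}$ and $2^\mu$, for which the following holds. If the links to the CF have capacity $\mu^2$ and the 1-bit channel goes to transmitter~1, then
\[
\Csum(\cN^*)\ge\frac{3\mu-5}{2},\qquad\Csum(\cN_0)\le\mu+3\log\mu+7 .
\]
Consequently $3/2\le\Gamma(2)\le2$.
\end{theorem}

\begin{IEEEproof}
In this proof let $q=2^\mu$ and $K=3\mu$. Fix $f:[q]\times[q]\to\{0,1\}$ that is not constant on any $K\times K$ submatrix. A random $f$ fails to have this property with probability at most $2q^{2K}2^{-K^2}<1$. Transmitter~1 sends $(a,c)\in[q]\times\{0,1\}$ and transmitter~2 sends $b\in[q]$. The output is $(a,c,b)$ if $f(a,b)=c$. Otherwise it is $(\bot,c,b)$, and we say that $a$ is erased.

{\em With the bit.} Transmitter~2 uses all sequences $(b_t)\in[q]^n$. Transmitter~1 uses sequences $(a_t)$ from a code with minimum distance greater than $n/2$ and size at least $2^{-n}q^{n/2}$. Both sequences reach the CF in $\lceil n/\mu\rceil$ steps. The CF returns a most frequent value $c$ of $f(a_t,b_t)$. In the next $n$ steps the transmitters send $(a_t,c)$ and $b_t$. At most $n/2$ letters are erased, so decoding is error free. The sum rate tends to at least $(3\mu/2-1)\mu/(\mu+1)\ge(3\mu-5)/2$.

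{\em Without the bit.} Let $A$ and $B$ be the codebooks of a uniquely decodable code of blocklength $n$. Apply Claim~\ref{claim:box} to a uniform element of $B$, with $M=1$ and all $d_t=1$. Call a time {\em rich} if $|Q_t|\ge K$. Since $1+\ln q\le K$, the number $\nu$ of rich times satisfies
\begin{equation}
\label{eq:rich}
|B|\le q^{\nu}K^{2n}
\end{equation}
however the letters are chosen.

For each codeword of $A$, build a codeword of $B$ as follows. At a rich time, look at the $K$ smallest offered letters, and choose one that causes an erasure if there is one. In every other case choose the smallest offered letter. This gives $|A|$ distinct output sequences, which we regard as the leaves of a prefix tree.

The earlier outputs contain the earlier letters of transmitter~2, so they determine $Q_t$. At a time that is not rich, the letter $b$ is thus determined and the tree has at most $2q$ branches. At a rich time, at most $2K$ branches have an erasure. On any other branch, $b$ is determined and $f(a,\cdot)$ equals $c$ on all $K$ letters examined. For each $c$, fewer than $K$ values of $a$ have this property. So a rich time has at most $4K$ branches.

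By \eqref{eq:rich}, the product of the branching numbers along any path is at most $(4K)^nq^{n-\nu}\le(4K^3q)^n/|B|$. A uniform random descent from the root therefore reaches each leaf with probability at least $|B|/(4K^3q)^n$. Hence $|A||B|\le(4K^3q)^n$, and $\log(4K^3q)\le\mu+3\log\mu+7$.

Letting $\mu\to\infty$ gives $\Gamma(2)\ge3/2$. The upper bound argument of Corollary~\ref{cor:main} applies to every $m$ and gives $\Gamma(2)\le2$.
\end{IEEEproof}

\section{Conclusions}
Under maximal error and deterministic encoding, deleting a link that carries one bit in total can destroy all but an arbitrarily small fraction of the sum-capacity of an otherwise memoryless network. For a MAC with $m$ transmitters and a CF, the largest possible factor lies between $m^{1/3-o(1)}$ and $m$. The proof also shows that, for deterministic MACs, the zero-error sum-capacity with lists of size two can exceed that of unique decoding by a factor of $m^{1/3-o(1)}$.

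We have not determined the exponent of $\Gamma(m)$ or the value of $\Gamma(2)$. Our alphabets grow with the factor, and it would be interesting to know whether binary inputs suffice. The arguments here do not address average error or noiseless network coding.

\end{document}
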